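# Critical dimensions of penalized least squares approximation methods for a Cox process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Yoshida proposed two efficient sparse estimators built on the maximum likelihood estimator: the penalized LSA estimator and the P-O estimator. We ask how many inactive covariates each of them tolerates in a Cox process observed on $[0,T]$ with Ornstein–Uhlenbeck covariates. The first loses the oracle properties at order $\sqrt T$. The second, with a scale-free penalty level, keeps them up to $cT^2/\log T$ covariates, although the number of events is only of order $T$. We give $c$ explicitly and show that no tuning works beyond this point.

## 1 Introduction

Several refinements of the LASSO (Tibshirani 1996 [16]) begin with an unpenalized estimator $\tilde\theta$ of a parameter $\theta\in\mathbb R^p$. The adaptive LASSO of Zou (2006 [19]) takes its weights from $\tilde\theta$. The least squares approximation (LSA) of Wang and Leng (2007 [18]) also replaces the loss by a quadratic form centered at $\tilde\theta$. Suzuki and Yoshida (2018 [14]) combined this with an $L^q$ penalty, $0<q\le1$. Their penalized LSA estimator minimizes

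$$
Q_T(\theta)=(\theta-\tilde\theta)'\hat G(\theta-\tilde\theta)+\alpha_T\sum_{j=1}^p|\tilde\theta_j|^{-\gamma}|\theta_j|^q. \tag{1.1}
$$

The aim is to obtain the oracle properties:

- selection consistency: the nonzero components are identified with probability tending to one;
- efficiency: these components have the same limit law as the maximum likelihood estimator (MLE) of the true submodel.

There are two routes to this aim in [14]. One takes the observed information for $\hat G$. The other selects a model with $\hat G=I_p$ and then maximizes the likelihood in that model, which gives the P-O estimator. For fixed $p$ the two are asymptotically equivalent, and the second was proposed for its low computational cost. Both begin by fitting all the covariates without a penalty. It is therefore natural to ask how large $p$ may be, and whether the answer is the same for both.

Leng and Li (2010 [9]) gave sufficient conditions for the oracle properties of LSA with a diverging number of parameters. Conditions of the type $p^2/T\to0$ are classical in likelihood theory (Portnoy 1988 [12]), and an estimated weight matrix is known to bias minimum distance estimators ([1], [10]). Exact asymptotics of unpenalized estimators are available when $p$ is proportional to the sample size ([5], [13]). In logistic regression the MLE ceases to exist within that range (Candès and Sur 2020 [3]). We know of no selection result for an unpenalized MLE beyond the proportional range.

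In this paper we study the question for a Cox process with Ornstein–Uhlenbeck (OU) covariates. This is the first simulation model of [14], here with stationary, identically distributed covariates. The two routes turn out to be far apart. The penalized LSA estimator with the observed information becomes asymptotically biased at $p\asymp\sqrt T$. Our main result is that the P-O estimator has a sharp threshold at

$$
p^*_T=\frac{\mu^2\theta_{\min}^2}{4}\,\frac{T^2}{\log T}. \tag{1.2}
$$

Here $\theta_{\min}$ is the smallest absolute value of an active coefficient, and $\mu$ is given in (4.1). Near this threshold the MLE has many more parameters than there are events, and its norm exceeds every power of $T$. Below the threshold, its direction nevertheless identifies the active covariates.

We borrow the use of rotation invariance from [5] and [13], and we use Gordon's comparison inequality ([6], [15]). Tikhomirov and Youssef (2017 [17]) applied Gordon's results to convex hulls of high-dimensional Brownian paths, where the dimension is likewise matched against a number of time scales. The constant $\mu$ comes from the concave majorant of Brownian motion, whose law is known from Groeneboom (1983 [7]); see also [11].

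Section 2 defines the model and the estimators. Sections 3 and 4 state the results for the penalized LSA estimator and the P-O estimator. All proofs are in Section 5.

## 2 Definition of the model and the estimators

The following assumption is in force throughout.

**Assumption 1.** The components of $X=(X^1,\dots,X^p)'$ are independent stationary centered OU processes with $E[X^j_sX^j_t]=e^{-a|t-s|}$, where $a>0$. Given $X$, the process $N$ is Poisson with intensity $\lambda_t=\exp(\theta^{*\prime}X_t)$. The true value is $\theta^*=(\phi^{*\prime},0')'$, where $\phi^*\in\mathbb R^{p^0}$ has no zero component. The quantities $a$, $p^0\ge1$ and $\phi^*$ are fixed, while $p=p_T\to\infty$ as $T\to\infty$.

We observe $(X,N)$ continuously on $[0,T]$. Let $\mathcal J^1=\{1,\dots,p^0\}$, and let $\mathcal J^0$ be its complement. These subscripts denote subvectors, and $\mathcal J^{11}$ denotes the active block of a matrix. Put

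$$
\beta=|\theta^*|,\quad \omega=\theta^*/\beta,\quad \Lambda=E[\lambda_0]=e^{\beta^2/2},\quad \theta_{\min}=\min_{j\in\mathcal J^1}|\theta_j^*|.
$$

The log-likelihood, the observed information and the Fisher information are

$$
\ell_T(\theta)=\int_0^T\theta'X_t\,dN_t-\int_0^Te^{\theta'X_t}dt,\qquad
G(\theta)=\frac1T\int_0^TX_tX_t'e^{\theta'X_t}dt,\qquad
\Gamma=\Lambda(I_p+\theta^*\theta^{*\prime}).
$$

We take the whole of $\mathbb R^p$ as the parameter space, whereas [14] uses a bounded set. The roughness of the covariates makes this possible in every dimension.

**Theorem 1 (Existence).** For every $p$ and $T$, almost surely on $\{N_T\ge1\}$, the function $\ell_T$ has a unique maximizer $\tilde\theta\in\mathbb R^p$.

We use this MLE as the initial estimator and ignore the event $\{N_T=0\}$, whose probability tends to zero. Let $\gamma>-(1-q)$. The *penalized LSA estimator* $\hat\theta$ is a minimizer of (1.1) with $\hat G=G(\tilde\theta)+T^{-1}I_p$, the matrix proposed in Section 6.2 of [14].

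With $\hat G=I_p$, minimizing (1.1) amounts to thresholding. Substituting $\theta_j=x\tilde\theta_j$, and resolving ties in favor of zero, shows that the selected model is

$$
\hat{\mathcal J}(\tau)=\{j:|\tilde\theta_j|>\tau\},\qquad
\alpha_T=c_q\tau^{2-q+\gamma},\qquad c_q=\sup_{x>0}x^{1-q}(2-x). \tag{2.1}
$$

The *P-O estimator* $\check\theta$ maximizes $\ell_T$ among the vectors supported on $\hat{\mathcal J}(\tau)$.

## 3 Results for the penalized LSA estimator

Let $r_T=\sqrt{p/T}$. We impose the tuning conditions of [14], adapted to a growing dimension.

**Assumption 2.** $\gamma\ge0$, $\sqrt T\alpha_T\to0$ and $r_T^{-(2-q+\gamma)}\alpha_T\to\infty$.

For $p\le T^{3/5}$ this holds, for example, with $\gamma=2$ and $\alpha_T=T^{-0.55}$.

**Theorem 2 (Asymptotic bias).** Suppose that $p\le T^{3/5}$ and Assumption 2 holds. Then $\hat\theta$ is selection consistent, and

$$
(\hat\theta-\theta^*)_{\mathcal J^1}
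=\frac1T(\Gamma_{\mathcal J^{11}})^{-1}\partial_\theta\ell_T(\theta^*)_{\mathcal J^1}
+\frac pT\,\frac{\phi^*}{2\Lambda(1+\beta^2)}
+o_p\Big(\frac1{\sqrt T}+\frac pT\Big).
$$

In particular, if $p/\sqrt T\to c\in[0,\infty)$, then

$$
\sqrt T(\hat\theta-\theta^*)_{\mathcal J^1}\to^d
N\Big(\frac{c\,\phi^*}{2\Lambda(1+\beta^2)},\ (\Gamma_{\mathcal J^{11}})^{-1}\Big).
$$

Within the range $p\le T^{3/5}$, the oracle properties hold if and only if $p=o(\sqrt T)$.

## 4 P-O estimator

By (2.1), the ranking of the covariates depends only on the direction of $\tilde\theta$. Write

$$
v=\tilde\theta/|\tilde\theta|,\qquad w=v'\omega,
$$

so that $w$ is the cosine of the angle between the MLE and the true value. Extend $(X,N)$ to a stationary process on $\mathbb R$. Let $d_-$ and $d_+$ be the distances from $0$ to the nearest events on its left and right, and define

$$
\mu=\frac8{3\sqrt\pi}\,E\left[\frac{\lambda_0}{\sqrt{\coth(ad_-)+\coth(ad_+)}}\right]\in(0,\infty). \tag{4.1}
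$$

This constant depends only on $a$ and $\beta$.

**Theorem 3 (Direction of the initial estimator).** Suppose that $p\ge T^{1+\epsilon_0}$ for some $\epsilon_0>0$. Then $P[\log|\tilde\theta|\ge\frac15(\log p)^2]\to1$. Moreover:

(a) if $p=o(T^2)$, then $pw/T\to^p\beta\mu$;

(b) if $\liminf p/T^2>0$, then $\sqrt p\,w=O_p(1)$.

In case (a), an active component of $v$ is close to $\mu\theta_j^*T/p$, while an inactive one is of order $p^{-1/2}$. Since $|\tilde\theta|$ explodes, we depart from [14] by letting $\alpha_T$ depend on the data. We choose it through (2.1) with

$$
\tau_T=|\tilde\theta|\sqrt{\frac{2\log p}{p}}. \tag{4.2}
$$

This is the universal threshold of Donoho and Johnstone (1994 [4]) applied to $\sqrt p\,v$. It involves no unknown quantity.

**Theorem 4 (Critical dimension).** Let $p_T^*$ be given by (1.2), and let $\epsilon\in(0,1)$.

(a) If $p\le(1-\epsilon)p_T^*$, then $P[\hat{\mathcal J}(\tau_T)=\mathcal J^1]\to1$. Hence the P-O estimator with threshold (4.2) equals the MLE of the true submodel with probability tending to one, and

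$$
\sqrt T(\check\theta-\theta^*)_{\mathcal J^1}\to^d N\big(0,(\Gamma_{\mathcal J^{11}})^{-1}\big).
$$

(b) If $p\ge(1+\epsilon)p_T^*$, then

$$
P\big[\hat{\mathcal J}(\tau)=\mathcal J^1\text{ for some }\tau\ge0\big]\to0.
$$

Thus no choice of $(\alpha_T,\gamma,q)$, even one depending on the data, selects the true model.

**Remark.** The threshold is a property of the P-O procedure, and we do not claim that it is an information bound. Direct penalization of the likelihood can handle more than polynomially many covariates in related models [2]. Our proofs use continuous observation and the common law of the covariates. They do not cover an intercept or discretely sampled covariates.

## 5 Proofs

### Notation and basic estimates

We abbreviate "with probability tending to one" to w.h.p. Constants $C$ do not depend on $T$ or $p$. We write $\tilde O(c_T)$ for a quantity that is $O_p(T^\epsilon c_T)$ for every $\epsilon>0$. Integrals without limits are over $[0,T]$. Standard facts on Gaussian concentration, symmetrization and contraction can be found in [8].

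Put $U=\omega'X$, so that $\lambda=e^{\beta U}$. Let $Z$ consist of the $m=p-1$ coordinates of $X$ in an orthonormal basis of $\omega^\perp$. These are independent OU processes, independent of $(U,N)$. Let $g$ be a further OU process with the same covariance and let $\xi\sim N(0,I_m)$, independent of each other and of everything else.

The Cameron–Martin space $\mathbb H$ of $g$ is $W^{1,2}[0,T]$, with

$$
\|h\|_{\mathbb H}^2=\frac1{2a}\int(\dot h^2+a^2h^2)\,dt+\frac{h_0^2+h_T^2}2.
$$

For a finite signed measure $\rho$, write $\rho(f)=\int f\,d\rho$, $K\rho(t)=\int e^{-a|t-s|}\rho(ds)$ and $\|\rho\|_*=\|K\rho\|_{\mathbb H}$. Then $\rho(h)=\langle K\rho,h\rangle_{\mathbb H}$ and $\operatorname{Var}\rho(g)=\|\rho\|_*^2$. In particular,

$$
\|h\|_\infty\le\|h\|_{\mathbb H},\qquad |h_t-h_s|\le\sqrt{2a|t-s|}\,\|h\|_{\mathbb H}.
$$

Since $\mathbb H$ is dense in $C[0,T]$, we have $\|\rho\|_*>0$ for $\rho\ne0$.

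Let $dM=dN-\lambda\,dt$, $S=M(X)=\partial_\theta\ell_T(\theta^*)$ and $\mathrm{LR}=\ell_T(\tilde\theta)-\ell_T(\theta^*)$. Then $|S|=O_p(\sqrt{pT})$, and $T^{-1/2}S_{\mathcal J^1}\to^dN(0,\Gamma_{\mathcal J^{11}})$ by the martingale central limit theorem. Gaussian and Poisson tail bounds on unit intervals give

$$
\sup_{t\le T}|X_t|=O_p(\sqrt p+\sqrt{\log T}),\qquad
\|\lambda\|_\infty+\|1/\lambda\|_\infty+\|KM\|_\infty=\tilde O(1). \tag{5.1}
$$

Furthermore,

$$
\frac{N_T}T,\quad \frac1T\int\lambda\,dt,\quad \frac{\|M\|_*^2}T\ \to^p\ \Lambda. \tag{5.2}
$$

The last limit holds because $\|M\|_*^2-N_T=2\iint_{s<t}e^{-a(t-s)}dM_s\,dM_t$ has second moment $O(T)$.

**Lemma 1.** If $\psi$ is a continuous process determined by $X_{\mathcal J^1}$, then, in operator norm,

$$
\Big\|\int\psi\,(X_{\mathcal J^0}X_{\mathcal J^0}'-I)\,dt\Big\|=O_p\big(\|\psi\|_\infty(\sqrt{pT}+p)\big).
$$

Moreover, $\|G(\theta^*)-\Gamma\|=\tilde O(\sqrt{p/T}+p/T)$.

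*Proof.* Condition on $X_{\mathcal J^1}$. At a unit vector, the quadratic form of the matrix has the law of $\sum_k\nu_k(\zeta_k^2-1)$ with independent standard normal $\zeta_k$. Here $\max|\nu_k|\le2\|\psi\|_\infty/a$ and $\sum\nu_k^2\le\|\psi\|_\infty^2T/a$. Bernstein's inequality and a union bound over a $1/4$-net of at most $9^p$ points prove the first claim.

For the second claim take $\psi=\lambda$. By the spectral gap of the OU process, $T^{-1}\int\lambda\,dt$ has variance $O(1/T)$. So does each of the $O(p)$ entries of $G(\theta^*)$ with an active index. ∎

### Proof of Theorem 1

Fix $t<T$. By Blumenthal's zero-one law, $X_{t+s}-X_t$ almost surely visits every nonempty open cone for arbitrarily small $s>0$; it suffices to check countably many cones. Hence, almost surely, there is no $z\ne0$ for which $z'X$ attains its maximum at $t$. By Fubini's theorem, the times at which some $z'X$ with $z\neq 0$ is maximal form a Lebesgue null set. Almost surely this set contains no event.

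In particular, no $z'X$ with $z\ne0$ vanishes identically, so $\ell_T$ is strictly concave. Suppose that $z\neq0$ and $\ell_T(sz)$ does not tend to $-\infty$ as $s\to\infty$. Then $z'X\le0$ on $[0,T]$ and $\int z'X\,dN\ge0$. So $z'X$ is maximal at every event, which is impossible if $N_T\ge1$. A concave function that tends to $-\infty$ along every ray attains its maximum. ∎

### Proof of Theorem 2

*Step 1: the initial estimator.* Put $\Delta^\circ=\Gamma^{-1}S/T$. Given $(X_{\mathcal J^1},N)$, the vector $S_{\mathcal J^0}$ is $N(0,\|M\|_*^2I)$. By (5.2),

$$
|\Delta^\circ_{\mathcal J^0}|^2=\frac p{\Lambda T}(1+o_p(1)),\qquad |\Delta^\circ_{\mathcal J^1}|=O_p(T^{-1/2}).
$$

Under the same conditioning, $X_{\mathcal J^0}=S_{\mathcal J^0}KM/\|M\|_*^2+X^\perp$, where $X^\perp$ is independent of $S_{\mathcal J^0}$. For $z=S_{\mathcal J^0}/|S_{\mathcal J^0}|$, the process $z'X^\perp$ has the law of $g-M(g)KM/\|M\|_*^2$. Thus (5.1) gives $\|z'X_{\mathcal J^0}\|_\infty=\tilde O(1)$, and so $\|\Delta^{\circ\prime}X\|_\infty=\tilde O(r_T)$.

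If $\|(\theta-\theta^*)'X\|_\infty\le c$, then $e^{-c}G(\theta^*)\preceq G(\theta)\preceq e^cG(\theta^*)$. With Lemma 1 this yields

$$
\frac1T\partial_\theta\ell_T(\theta^*+\Delta^\circ)
=\Big(\Gamma-\int_0^1G(\theta^*+s\Delta^\circ)\,ds\Big)\Delta^\circ=\tilde O(p/T).
$$

Since $\sqrt p\le T^{0.3}$, the same comparison gives $G(\theta)=\Gamma+o_p(1)$ uniformly on the ball of radius $T^{-0.35}$ about $\theta^*+\Delta^\circ$. As $p/T\le T^{-0.4}$, concavity places $\tilde\theta$ in this ball w.h.p., at distance $\tilde O(p/T)$ from its center. For $\Delta=\tilde\theta-\theta^*$ and $x=\Delta'X$, we obtain

$$
|\Delta_{\mathcal J^0}|^2=\frac p{\Lambda T}(1+o_p(1)),\quad
|\Delta_{\mathcal J^1}|=o_p(r_T),\quad
\|x\|_\infty=o_p(1),\quad
\|\hat G-\Gamma\|=o_p(1). \tag{5.3}
$$

*Step 2: the quadratic approximation.* Let $\varphi(x)=xe^x-e^x+1$, so that $\varphi(x)\sim x^2/2$ at zero. The likelihood equation $S=\int X\lambda(e^x-1)\,dt$ gives

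$$
\mathrm{LR}=\int\lambda\varphi(x)\,dt,\qquad
TG(\tilde\theta)\Delta=S+\int X\lambda\varphi(x)\,dt.
$$

Let $\psi$ be $\lambda$, or $X^j\lambda$ with $j\in\mathcal J^1$. By Lemma 1 and (5.3),

$$
\int\psi\,(\Delta_{\mathcal J^0}'X_{\mathcal J^0})^2dt=\frac p\Lambda E[\psi_0]+o_p(p),
$$

and the same holds for $|\psi|$. Also $\int|\psi|(\Delta_{\mathcal J^1}'X_{\mathcal J^1})^2dt=o_p(p)$. By the Cauchy–Schwarz inequality, $\int\psi\varphi(x)\,dt=pE[\psi_0]/(2\Lambda)+o_p(p)$. Since $E[X_0^j\lambda_0]=\Lambda\theta_j^*$, it follows that

$$
\mathrm{LR}=\frac p2+o_p(p),\qquad
(\hat G\Delta)_{\mathcal J^1}=\frac{S_{\mathcal J^1}}T+\frac p{2T}\phi^*+o_p(p/T). \tag{5.4}
$$

*Step 3: the penalty.* Here we follow the argument of [14]. For active $j$ we have $|\theta_j^*|^q-|\theta_j|^q\le|\theta_j^*|^{q-1}|\theta_j-\theta_j^*|$. Therefore $Q_T(\hat\theta)\le Q_T(\theta^*)$ and (5.3) imply $|\hat\theta-\theta^*|=O_p(r_T)$. If $\hat\theta_j\ne0$ for some $j\in\mathcal J^0$, the first-order condition for this coordinate gives

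$$
q\alpha_T|\Delta|^{-\gamma}\le2\|\hat G\|\,|\hat\theta-\tilde\theta|\,|\hat\theta-\theta^*|^{1-q}=O_p(r_T^{2-q}).
$$

By Assumption 2 this has probability tending to zero, which proves selection consistency. On the event of correct selection, the remaining first-order conditions read

$$
\hat G_{\mathcal J^{11}}(\hat\theta-\theta^*)_{\mathcal J^1}=(\hat G\Delta)_{\mathcal J^1}+O_p(\alpha_T).
$$

The theorem follows from (5.4) and $\Gamma_{\mathcal J^{11}}\phi^*=\Lambda(1+\beta^2)\phi^*$. ∎

### Lemmas for Theorems 3 and 4

Let $\mathcal I_k=\int|v'X|^k\lambda\,dt$ for $k=1,2$. The next lemma reduces the study of $w$ to that of $v'S$.

**Lemma 2.** For any deterministic sequence $0<s_T\le(p+T)^{-1/2}$,

$$
pw=\beta\,v'S+O_p(s_T^{-1}+s_T\mathcal I_2).
$$

*Proof.* For $s=\pm s_T$, the map $\Phi(\omega)=(\omega+sv)/|\omega+sv|$ is a diffeomorphism of the unit sphere, with Jacobian $(1+sw)|\omega+sv|^{-p}$. Put

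$$
\Xi=\exp\{\ell_T(\beta\Phi(\omega))-\ell_T(\beta\omega)\}\,(1+sw)\,|\omega+sv|^{-p}.
$$

The law of $X$ is rotation invariant and the MLE is equivariant. So the law of $\Xi$ is unchanged if the true direction $\omega$ is drawn uniformly from the sphere. In that case the density of $\omega$ given the data is proportional to $e^{\ell_T(\beta\omega)}$, and $v$ is a function of the data. A change of variables gives $E[\Xi\mid X,N]=1$. Hence $P[\log\Xi>c]\le e^{-c}$.

We now expand $\log\Xi$. The logarithm of the Jacobian is $-psw+O(1)$. The increment $z=\beta(\Phi(\omega)-\omega)$ equals $\beta(s+O(s^2))v+O(|s|)\omega$. Therefore $z'S=\beta s\,v'S+O_p(1)$, and $\|z'X\|_\infty=O_p(1)$ by (5.1). It follows that

$$
\ell_T(\theta^*+z)-\ell_T(\theta^*)
=z'S-\int\lambda(e^{z'X}-1-z'X)\,dt
=\beta s\,v'S+O_p(1+s^2\mathcal I_2).
$$

Thus $s(\beta v'S-pw)\le O_p(1+s^2\mathcal I_2)$ for both signs of $s$. ∎

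**Lemma 3.** If $\mathrm{LR}/\sqrt T\to^p\infty$, then $\mathcal I_1\le C(1+T/\mathrm{LR})\,v'S$ w.h.p.

*Proof.* For $x\in\mathbb R$ and $\lambda>0$,

$$
x(e^x-\lambda)\ge\tfrac12|x|\lambda-\tfrac32(1+|\log\lambda|)\lambda-1.
$$

Indeed, if $|x|\ge1+|\log\lambda|$, then $e^x-\lambda$ has the sign of $x$ and modulus at least $\lambda/2$. Otherwise use $xe^x\ge-1$.

Take $x=\tilde\theta'X$ and integrate. The likelihood equation gives $\tilde\theta'S\ge\frac12|\tilde\theta|\mathcal I_1-CT$ w.h.p. By concavity, $\tilde\theta'S\ge\mathrm{LR}+\theta^{*\prime}S\ge\mathrm{LR}/2$ w.h.p. Combine the two bounds and divide by $|\tilde\theta|$. ∎

We use Gordon's inequality [6] in the form given in [15]. Let a matrix $\mathsf G$ and vectors $\zeta_1,\zeta_2$ have independent standard normal entries. Let $x$ and $y$ range over compact subsets of Euclidean spaces, and let $\Psi$ be continuous. Then, for every $c$,

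$$
P\Big[\min_x\max_y\{y'\mathsf Gx+\Psi(x,y)\}<c\Big]
\le2P\Big[\min_x\max_y\{|x|\zeta_1'y+|y|\zeta_2'x+\Psi(x,y)\}\le c\Big]. \tag{5.5}
$$

For $F\subset C[0,T]$, put $D(g,F)=\inf\{\|h\|_{\mathbb H}:g+h\in F\}$.

**Lemma 4.** (a) If $O\subset C[0,T]$ is nonempty, open and convex, then

$$
P[z'Z\notin O\text{ for all }z\in\mathbb R^m]\le2P[D(g,O)\ge|\xi|].
$$

(b) If $F$ is the union of an increasing sequence of closed convex sets, then

$$
P[z'Z\in F\text{ for some }|z|=1]\le2P[g+h\in F\text{ for some }\|h\|_{\mathbb H}\le|\xi|].
$$

*Proof.* (a) Let $R$ be the set of signed measures with $\|\rho\|_*=1$ and $\rho\le0$ on $O$. For $\rho\in R$ we have $\rho(g)\le D(g,O)$. On the event in question, the Hahn–Banach theorem gives $\rho\in R$ with $\rho(Z)=0$.

For finite $R_0\subset R$ and $c>0$, apply (5.5) with $x\in R_0$, $|y|=1$ and $\Psi=0$. By the symmetry of $g$,

$$
P\Big[\min_{\rho\in R_0}|\rho(Z)|<c\Big]\le2P\big[|\xi|-D(g,O)\le c\big].
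$$

Let $R_0$ increase to a countable weak-$*$ dense subset of $R$, and then let $c\downarrow0$.

(b) Intersecting with balls of the $1/3$-Hölder norm and passing to an increasing limit, we may assume that $F$ is compact and convex. Let $\Pi_kf=\Sigma_k^{-1/2}(f_{iT/2^k})_{0\le i\le2^k}$, where $\Sigma_k$ is the covariance matrix of $g$ on this grid. Then $\Pi_kg$ is standard normal. For continuous $f$, the norms $|\Pi_kf|$ increase to $\|f\|_{\mathbb H}$, understood as $\infty$ outside $\mathbb H$.

Apply (5.5) with $|x|=1$, $|y|\le1$ and $\Psi=-\max_{f\in F}y'\Pi_kf$, and let $c\downarrow0$. The probability on the left of (b) is then at most

$$
2P\Big[\min_{f\in F}|\Pi_k(f-g)|\le|\xi|\Big].
$$

These events decrease in $k$. On their intersection, a limit point $f\in F$ of the minimizers satisfies $\|f-g\|_{\mathbb H}\le|\xi|$. ∎

Let $t_1<\dots<t_n$ be the events in $[0,T]$, so that $n=N_T$. For $x<z$, the solution of $\ddot u=a^2u$ that agrees with a function $f$ at $x$ and $z$ is

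$$
P_{x,z}f(t)=\frac{f_x\sinh a(z-t)+f_z\sinh a(t-x)}{\sinh a(z-x)}.
$$

For $x\le t\le z$, its two coefficients are nonnegative and sum to at most one. On each interval $[t_i,t_{i+1}]$ define the majorant

$$
\bar f_t=\sup\{P_{x,z}f(t):t_i\le x\le t\le z\le t_{i+1},\ x<z\}.
$$

Then $\bar f\ge f$, with equality at the events. The map $f\mapsto\bar f$ is $1$-Lipschitz in the supremum norm.

**Lemma 5.** $\displaystyle\frac1T\int_{t_1}^{t_n}(\bar g-g)\lambda\,dt\to^p\mu$.

*Proof.* The two-sided process $(g,U,N)$ is ergodic, being a shift-equivariant function of white noises and a planar Poisson process. So it suffices to show that $E[(\bar g_0-g_0)\lambda_0]=\mu$. Condition on $(U,N)$ and write $g_t=e^{-at}B(e^{2at})$ with a Brownian motion $B$. This change of variables turns solutions of $\ddot u=a^2u$ into affine functions. Hence $\bar g_0-g_0$ is the value at $0$ of the concave majorant of $W_s=B(1+s)-B(1)$ on $[-s_-,s_+]$, where $s_-=1-e^{-2ad_-}$ and $s_+=e^{2ad_+}-1$.

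We recall its law (cf. [7], [11]). The value is at most $y>0$ if and only if some line through $(0,y)$ lies above $W$, that is,

$$
\sup_{0<s\le s_+}\frac{W_s-y}s+\sup_{0<s\le s_-}\frac{W_{-s}-y}s\le0.
$$

By time inversion, each supremum is the sum of an $N(-y/s_\pm,1/s_\pm)$ variable and an independent exponential variable of rate $2y$. Put

$$
c=\frac1{s_-}+\frac1{s_+}=\frac{\coth(ad_-)+\coth(ad_+)}2.
$$

The probability of the event is $P[\sqrt c\,\zeta-cy+\chi_4^2/(4y)\le0]$, where $\zeta$ is standard normal and independent of $\chi_4^2$. Thus $\bar g_0-g_0$ has the conditional law of $(\zeta+\sqrt{\zeta^2+\chi_4^2})/(2\sqrt c)$. Its mean is $E[\chi_5]/(2\sqrt c)=\frac8{3\sqrt\pi}(2c)^{-1/2}$, which gives (4.1). ∎

The last lemma is deterministic. For $\eta\in C[0,T]$, write $\ell[\eta]=\sum_i\eta_{t_i}-\int e^\eta dt$. Call $f$ *regular* if $\|f\|_\infty\le\log T$ and

$$
|f_t-f_s|\le(\log T)\sqrt{x\log(e/x)}\qquad\text{for }0<x=|t-s|\le1.
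$$

By Lévy's modulus of continuity, Fernique's theorem and a union bound over windows of length two, $g$ and $U$ are regular w.h.p.

**Lemma 6.** Suppose that $p\ge T^{1+\epsilon_0}$, $2\le n\le2\Lambda T$ and $T$ is sufficiently large. Put $y=(\log p)^2$ and $L_0=n(y-7)$.

(a) If $g$ is regular, there are $r>0$ and $h\in\mathbb H$ with $\|h\|_{\mathbb H}^2\le CTy^3$ and $\ell[r(g+h)]>L_0$.

(b) Suppose that $\|f\|_\infty\le p$ and $|f_t-f_s|\le p|t-s|^{1/3}$ for $|t-s|\le1$. If $r>0$ and $\ell[rf]\ge L_0$, then

$$
\log r\ge y/5,\qquad \max_t rf_t\le5\log r,\qquad \min_if_{t_i}\ge-r^{-1/2}.
$$

(c) Suppose that $f/2$ is regular, $r>0$ and $L\ge L_0$. Let $h^*$ be the element of least norm in the closed convex set $\{h\in\mathbb H:\ell[r(f+h)]\ge L\}$. If $0<\|h^*\|_{\mathbb H}\le2\sqrt p$, then $|h^*+\bar f|\le1/p$ on $[t_1,t_n]$.

*Proof.* (a) Put $\delta=e^{-y}$ and $\varpi(x)=3y\sqrt{\delta+(x\wedge1)}$. Regularity implies $|g_t-g_s|\le\varpi(|t-s|)$ for all $s,t$. Let $d(t)$ be the distance from $t$ to $\{t_1,\dots,t_n\}$, and set

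$$
u_t=\min_i\{g_{t_i}+2\varpi(|t-t_i|)\},\qquad r=\frac1{\varpi(0)},\qquad h=-u+\frac yr.
$$

Then $\|h\|_\infty\le Cy$ and $|\dot h|\le3y(\delta+d)^{-1/2}$ almost everywhere. Since $\int(\delta+d)^{-1}dt\le2n\log(1+T/\delta)$, we get $\|h\|_{\mathbb H}^2\le CTy^3$.

We have $u-g\ge\varpi(d)$ everywhere, and $u-g\le2\varpi(0)$ at the events. So $\eta=r(g+h)$ satisfies $\eta_{t_i}\ge y-2$ and $\eta\le y-\sqrt{(d\wedge1)/\delta}$. Consequently

$$
\int e^\eta dt\le e^y\big(4n\delta+Te^{-1/\sqrt\delta}\big)<5n,
$$

and $\ell[\eta]>L_0$.

(b) Let $Y=\max_trf_t$, so that $Y\le rp$. The assumption gives $nY\ge L_0+\int e^{rf}dt$. In particular $Y\ge y-7\ge1$. By the Hölder bound, $rf\ge Y-1$ on an interval of length $(rp)^{-3}$. Hence $e^{Y-1}(rp)^{-3}\le nY\le rp^2$, and

$$
y-7\le Y\le1+4\log r+5\log p.
$$

For large $T$ this gives the first two claims. Since $\sum_irf_{t_i}\ge0$, each term is at least $-5n\log r\ge-\sqrt r$.

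(c) The function $f^*=f+h^*$ satisfies the assumptions of (b). With $\varepsilon=r^{-1/2}\le1/p$, we therefore have $f^*\le\varepsilon$ everywhere and $f^*\ge-\varepsilon$ at the events.

Let $d\rho=dN-e^{rf^*}dt$. The gradient of the constraint at $h^*$ is $rK\rho\ne0$, so $h^*=\nu K\rho$ with a multiplier $\nu>0$. To bound $\nu$, let $\chi$ be the tent function of height one and half-width $r^{-5}/2$ centered at $t_1$. Since $e^{rf^*}\le r^5$, we have $\rho(\chi)\ge1/2$, while $\|\chi\|_{\mathbb H}\le Cr^{5/2}$. From $\nu\rho(\chi)=\langle h^*,\chi\rangle_{\mathbb H}$ we obtain $\nu\le r^3$.

Between consecutive events, $u=-h^*$ solves

$$
a^2u-\ddot u=2a\nu e^{rf^*}\ge0.
$$

For $x\le t\le z$ in $[t_i,t_{i+1}]$, the maximum principle gives $u_t\ge P_{x,z}u(t)\ge P_{x,z}f(t)-\varepsilon$. Thus $u\ge\bar f-\varepsilon$.

For the reverse bound, fix $t\in[t_i,t_{i+1}]$. If $f^*_t\ge-\varepsilon$, then $u_t\le f_t+\varepsilon\le\bar f_t+\varepsilon$. Otherwise $t$ lies in a component $(x,z)\subset[t_i,t_{i+1}]$ of $\{f^*<-\varepsilon\}$. On this component,

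$$
a^2u-\ddot u\le2ar^3e^{-\sqrt r}\le a^2\varepsilon,
$$

and $u-\varepsilon=f$ at both endpoints. The maximum principle gives $u_t-\varepsilon\le P_{x,z}f(t)\le\bar f_t$. ∎

### Proof of Theorem 3

*Step 1: a first bound on $w$.* Apply Lemma 2 with $s_T=(pT)^{-1/2}$. Since $|S|=O_p(\sqrt{pT})$ and $\mathcal I_2=O_p(pT)$, we get $w=O_p(\sqrt{T/p})$. Hence, w.h.p.,

$$
\frac{v'X}{\sqrt{1-w^2}}=z'Z+bU\qquad\text{with }|z|=1,\quad |b|\le b_T:=T^{-\epsilon_0/3}. \tag{5.6}
$$

*Step 2: a likelihood level that is just attainable.* Fix a large constant $A$. We write $\pi_A$ for quantities that do not depend on $T$ and tend to zero as $A\to\infty$. Let $\Omega_A$ be the event that $U$ is regular, $n\ge2$, the three ratios in (5.2) are at most $2\Lambda$, and

$$
\int_0^{t_1}\lambda\,dt+\int_{t_n}^T\lambda\,dt\le A.
$$

Each of these two integrals is stochastically bounded by a standard exponential variable, so $\limsup P[\Omega_A^c]\le\pi_A$. We condition on $(U,N)$ in $\Omega_A$.

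For $L\in\mathbb R$, define

$$
O_L=\{f:\ell[r(f+bU)]>L\text{ for some }r>0,\ b\in\mathbb R\},\qquad D_L=D(g,O_L).
$$

The set $O_L$ is open and convex. It is nonempty because $\ell[\cdot]$ is unbounded above. Thus $D_L$ is finite, nondecreasing in $L$, and $1$-Lipschitz in $g$ along $\mathbb H$. Gaussian concentration gives $P[|D_L-ED_L|>x]\le2e^{-x^2/2}$. Set

$$
L^*=\sup\{L:ED_L\le\sqrt m-2A\}.
$$

By Lemma 6(a) and concentration, $ED_{L_0}\le C\sqrt{Ty^3}=o(\sqrt p)$. So $L^*\ge L_0$ for large $T$.

For every $L<L^*$, Lemma 4(a) and the concentration of $|\xi|$ about $\sqrt m$ give $P[\ell_T(\tilde\theta)\le L]\le\pi_A$. For large $A$, Theorem 1 then shows that $L^*<\infty$, and

$$
P[\ell_T(\tilde\theta)<L^*]\le\pi_A. \tag{5.7}
$$

Since $O_{L^*}=\bigcup_{L>L^*}O_L$, we have $D_L\downarrow D_{L^*}$ as $L\downarrow L^*$. Therefore $ED_{L^*}\ge\sqrt m-2A$.

As $A$ is arbitrary, (5.7) shows that $\ell_T(\tilde\theta)\ge L_0$ w.h.p. The squared $1/3$-Hölder constant of $X$ over pairs with $|t-s|\le1$ has mean $O(pT)=o(p^2)$. Together with (5.1), this shows that Lemma 6(b) applies w.h.p. to $f=v'X$ and $r=|\tilde\theta|$. This proves the claim on $|\tilde\theta|$. Since $\ell_T(\theta^*)=O_p(T)$, we also have $\mathrm{LR}\ge T$ w.h.p.

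*Step 3: the score at this level.* Fix $\epsilon>0$ and put

$$
\mathcal E_T=2\epsilon T+4\sqrt{A\Lambda T}\,p^{1/4}+3A\sqrt p.
$$

For each sign, let $F_\pm$ be the set of $f\in C[0,T]$ for which there are $r>0$ and $|b|\le b_T$ with

$$
\ell[r(f+bU)]\ge L^*,\qquad \pm\big(M(f+bU)-\mu T\big)\ge\mathcal E_T.
$$

Restricting $r$ to $[1/k,k]$ gives closed convex sets that increase to $F_\pm$. So Lemma 4(b) applies conditionally on $(U,N)$.

Consider the event on which $\Omega_A$ holds, $g$ is regular, and

$$
|\xi|\le\sqrt m+A,\qquad D_{L^*}\ge\sqrt m-3A,\qquad
\Big|\int_{t_1}^{t_n}(\bar g-g)\lambda\,dt-\mu T\Big|\le\epsilon T.
$$

By Step 2 and Lemma 5, its unconditional probability is at least $1-\pi_A-o(1)$. We claim that on this event, for large $T$, no $h$ with $\|h\|_{\mathbb H}\le|\xi|$ has $g+h\in F_+\cup F_-$.

Suppose that such an $h$ exists, with associated $r$ and $b$. Put $f=g+bU$, and let $h^*$ be the element of least norm in Lemma 6(c) for $L=L^*$. The constraint has nonzero gradient, so arbitrarily small perturbations of $h^*$ satisfy it strictly. Hence $\|h^*\|_{\mathbb H}\ge D_{L^*}>0$. Also $\|h^*\|_{\mathbb H}\le\|h\|_{\mathbb H}\le2\sqrt p$. The projection inequality for convex sets gives

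$$
\|h-h^*\|_{\mathbb H}^2\le\|h\|_{\mathbb H}^2-\|h^*\|_{\mathbb H}^2\le8A\sqrt p,
$$

so that $|M(h-h^*)|\le4\sqrt{A\Lambda T}\,p^{1/4}$.

By Lemma 6(c), on $[t_1,t_n]$ the function $f+h^*$ differs from $g-\bar g$ by at most $1/p+2b_T\log T=o(1)$. Outside this interval it is bounded by $3\sqrt p$. Since $g-\bar g$ vanishes at the events,

$$
\Big|M(f+h^*)-\int_{t_1}^{t_n}(\bar g-g)\lambda\,dt\Big|\le o(T)+3A\sqrt p.
$$

Together these bounds give $|M(f+h)-\mu T|<\mathcal E_T$, a contradiction. This proves the claim.

Lemma 4(b), (5.6) and (5.7) now yield

$$
\limsup_{T\to\infty}P\Big[\Big|\frac{v'S}{\sqrt{1-w^2}}-\mu T\Big|\ge\mathcal E_T\Big]\le\pi_A.
$$

Recall that $w\to^p0$ and that $A$ and $\epsilon$ are arbitrary. Thus $v'S/T\to^p\mu$ in case (a), and $v'S=O_p(\sqrt p)$ in case (b).

*Step 4: return to $w$.* By Lemma 3, $\mathcal I_1=O_p(T+\sqrt p)$ in both cases. Hence

$$
\mathcal I_2\le\mathcal I_1\sup_{t\le T}|X_t|=O_p(T\sqrt p+p).
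$$

Lemma 2 with $s_T=(T\sqrt p+p)^{-1/2}$ gives

$$
pw=\beta\,v'S+O_p(\sqrt T\,p^{1/4}+\sqrt p).
$$

The remainder is $o_p(T)$ in case (a) and $O_p(\sqrt p)$ in case (b). ∎

### Proof of Theorem 4

Rotations of $X$ that fix $\omega$ preserve the law of the data. We may therefore write $v=w\omega+\sqrt{1-w^2}\,\zeta/|\zeta|$, with $\zeta$ standard normal in $\omega^\perp$. The inactive components of $\zeta$ are independent $N(0,1)$ variables. We have $|\zeta|=\sqrt p+O_p(1)$ and, by the usual expansion of Gaussian maxima,

$$
\max_{j\in\mathcal J^0}|\zeta_j|=\sqrt{2\log p}-\frac{\log\log p+O_p(1)}{2\sqrt{2\log p}}.
$$

It follows that $\hat{\mathcal J}(\tau_T)\subset\mathcal J^1$ w.h.p., and that

$$
\sqrt p\max_{j\in\mathcal J^0}|v_j|=(1+o_p(1))\sqrt{2(1-w^2)\log p}, \tag{5.8}
$$

$$
\sqrt p\,v_j=\sqrt p\,w\,\theta_j^*/\beta+O_p(1)\qquad(j\in\mathcal J^1). \tag{5.9}
$$

(a) It remains to show that $\sqrt p\,|v_j|>\sqrt{2\log p}$ w.h.p. for each active $j$. Passing to subsequences, we may assume that $p$ stays in one of three ranges.

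*The range $p\le T^{3/5}$.* By (5.3), $|v-\omega|\to^p0$, which suffices because $p\to\infty$.

*The range $T^{3/5}<p<T^{1.05}$.* The maximum of the likelihood increases with the model. Applying (5.4) to the first $\lfloor T^{3/5}\rfloor$ covariates therefore gives $\mathrm{LR}\ge T^{0.6}/3$ w.h.p.

Next we bound $\mathcal I_1$ from below. Let $k=\lceil T^{1.1}\rceil$ and $l=T/k$, and put

$$
V_i=\int_0^le^{a(t-l)}\operatorname{sgn}(t-l/2)\,X_{il+t}\,dt,\qquad 0\le i<k.
$$

The weight is bounded by one and is orthogonal to $e^{-at}$. Hence $V_i$ depends only on the driving noise in $[il,(i+1)l]$. The $V_i$ are thus independent $N(0,\sigma^2I_p)$, with

$$
\sigma^2=2a\int_0^le^{2a(s-l)}\min(s,l-s)^2\,ds\asymp l^3.
$$

Symmetrization and contraction give

$$
E\sup_{|z|=1}\Big|\sum_i|z'V_i|-k\sigma\sqrt{2/\pi}\Big|\le4\sigma\sqrt{kp}=o(k\sigma).
$$

So w.h.p. $\int|v'X|\,dt\ge\sum_i|v'V_i|\ge k\sigma/2\asymp T^{0.95}$. By (5.1), $\mathcal I_1\ge T^{0.945}$ w.h.p., and Lemma 3 yields $v'S\ge T^{0.54}$ w.h.p.

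Lemma 1 gives $\mathcal I_2\le T\|G(\theta^*)\|=\tilde O(T^{1.05})$. Lemma 2 with $s_T=(2T^{1.05})^{-1/2}$ then gives $pw=\beta v'S+\tilde O(T^{0.525})$. Hence $\sqrt p\,w\ge T^{0.01}$ w.h.p., and (5.9) completes this case.

*The range $T^{1.05}\le p\le(1-\epsilon)p_T^*$.* By Theorem 3(a) and (5.9),

$$
\frac{\sqrt p\,\min_{j\in\mathcal J^1}|v_j|}{\sqrt{2\log p}}
=(1+o_p(1))\frac{\mu\theta_{\min}T}{\sqrt{2p\log p}}+o_p(1). \tag{5.10}
$$

Since $\log p\le2\log T$ for large $T$, the deterministic ratio on the right is at least $(1-\epsilon)^{-1/2}>1$. This proves selection consistency. The stated limit law is the classical one for the MLE in the fixed true submodel.

(b) Passing to subsequences, we may assume that either $p=o(T^2)$ or $\liminf p/T^2>0$. In the first case (5.10) holds. Since $\log p\ge(2-o(1))\log T$, its deterministic ratio has upper limit at most $(1+\epsilon)^{-1/2}<1$. In the second case, Theorem 3(b) and (5.9) show that the left side of (5.10) tends to zero in probability.

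In both cases $w\to^p0$, so (5.8) gives

$$
\min_{j\in\mathcal J^1}|\tilde\theta_j|<\max_{j\in\mathcal J^0}|\tilde\theta_j|\qquad\text{w.h.p.}
$$

On this event no threshold selects $\mathcal J^1$. ∎
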